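\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bn}{\boldsymbol n}
\DeclareMathOperator{\clip}{clip}

\title{A short proof of the finite-fibre risk law\\
for heterogeneous information fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax theorem of Rasooli and Narimani for
Gaussian sources that share the parameter of a self-intersecting nuisance
curve. The theorem determines the squared target risk, up to constants,
for every allocation of observations. Our estimator computes a rough value
of the nuisance from the amplitude data and then fits the curve once,
inside a window around that value. The window has the length of the
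shortest loop of the curve whose ends require different target
corrections. A triangle inequality bounds the loss when the true nuisance
lies inside the window with a small margin. A shift of the normal density
bounds the probability that it does not. The argument is self-contained
and needs no screening, branch selection or refitting.
\end{abstract}

\section{Introduction}

An accurate sensor can still be ambiguous. If its response curve crosses
itself, two distant values of a nuisance parameter give the same reading,
and they may call for different corrections to the quantity of interest.
Other sensors must then resolve the ambiguity, and one wants to know how
the attainable error depends on the number of readings from each.

Rasooli and Narimani \cite[Theorem~1]{RN} answered this question for
curves with finitely many crossings and nonparallel tangents. The minimax
risk is comparable to the sum of a parametric term and a Gaussian tail.
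The lower bound is a two-point argument. The upper bound is more delicate,
since it can afford neither a logarithm in the parametric term nor an
unbounded factor in the tail.

This paper proves the same theorem with a different estimator. Up to
constants, the tail term depends on the crossings only through the length
$2d$ of the shortest loop that matters for the target. There is therefore
no need to decide which crossing or branch is near the truth. It suffices
to locate the nuisance to within $d$, and a linear regression on the
amplitude data does this with a failure probability of the required order.

\section{Related work and contribution}

The only earlier proof known to us is in \cite[Appendix~S1.1]{RN}. Its
estimator fits the whole curve, screens the fit for proximity to a
crossing at scale $\sqrt{\log n/n}$, selects a branch, and fits again over
the union of local charts that share the selected target value. The loss
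is analysed in three cases. Wrong selections are bounded pair by pair,
using Gaussian bisectors, a projection inequality and Mills' ratio, with
separate arguments for low information, high information and vanishing
weights.

Our contribution is to replace this construction by one windowed fit with
one failure event. The charts, screening thresholds, target classes and
pairwise tests are then unnecessary, as are the case distinctions in the
tail bound. We keep three ingredients of \cite{RN} and prove them again:
the lower-bound pairs, the description of near-coincidences of the curve,
and the idea of evaluating nonnegative amplitudes at an independent radius
estimate. The Taylor argument used for the last of these is the standard
one behind Glaeser's inequality \cite{Glaeser}.

Using a preliminary estimate to choose among competing fits is a classical
device; see the survey \cite{SWY} and, for phase ambiguities in ranging,
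\cite{WQ}. The separation of small errors from rare anomalous ones is
equally familiar in nonlinear modulation \cite{Merhav}. The point here is
that a window of half-width exactly $d$ matches the minimax lower bound.
General minimax theory for nonconvex parameter sets includes results for
finite unions of convex sets \cite{CaiLow,JN}. None of these results is
used in our proof.

\section{Experiment and the finite-fibre risk law}

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only
on the fixed maps and domains, and $f\asymp g$ if also $g\lesssim f$.
Norms of vectors are Euclidean. The standard normal density and
distribution function are $\phi$ and $\Phi$.

Fix nondegenerate compact intervals $I$ and $J$, and a curve $C$ in
$\mathbb R^D$ that is $C^2$ near $I$, with $C'\ne0$ on $I$. Suppose that
the set of crossing pairs
\[
\mathcal P=\{(\beta,\gamma)\in I^2:\ \beta<\gamma,\ C(\beta)=C(\gamma)\}
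\]
is finite, and that $C'(\beta)$ and $C'(\gamma)$ are linearly independent
for each such pair. These are the pairs within the multiple fibres of
\cite{RN}. Several pairs may have the same image, and a pair may contain
an endpoint of $I$.

Fix $C^1$ functions $q:I\to\mathbb R$ and $\chi:J\to\mathbb R$, and a
number $T_*>0$ with
\begin{equation}\label{eq:box}
\tfrac12\operatorname{diam}(q(I))\,\|\chi\|_\infty\le T_*.
\end{equation}
The unknown is $(r,b,t)\in J\times I\times[-T_*,T_*]$. We call $r$ the
radius, $b$ the nuisance and $t$ the target. Source $j\in\{0,\ldots,s\}$
supplies $n_j$ Gaussian vectors with identity covariance, and all vectors
are independent. Put $n=n_0$. The mean for source zero is
\[
\bigl(r,\ t-q(b)\chi(r),\ C(b),\ b\,a_0(r)\bigr),
\]
and the mean for a source $j\ge1$ is either $(r,b\,a_j(r))$ or
$b\,a_j(r)$. Let $\mathcal L\ni0$ index the sources that report the
coordinate $r$. On a neighborhood of $J$, each amplitude $a_j$ is $C^2$,
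is nonnegative if $j\in\mathcal L$, and has a positive lower bound if
$j\notin\mathcal L$.

For an allocation $\bn=(n_0,\ldots,n_s)$ and a pair
$(\beta,\gamma)\in\mathcal P$, put
\[
H_{\bn}(r)=\sum_{j=0}^s n_ja_j(r)^2,\qquad
d_{\beta\gamma}=\tfrac12|\beta-\gamma|,\qquad
w_{\beta\gamma}=\tfrac14|q(\beta)-q(\gamma)|^2.
\]
The discrimination profile and the minimax risk are
\[
\mathcal S(\bn)=\max_{(\beta,\gamma)\in\mathcal P}\ \sup_{r\in J}\
w_{\beta\gamma}\,\chi(r)^2\,
\Phi\bigl(-d_{\beta\gamma}\sqrt{H_{\bn}(r)}\bigr),\qquad
\mathcal R(\bn)=\inf_{\hat t}\sup_{r,b,t}\mathbb E_{r,b,t}(\hat t-t)^2,
\]
where $\hat t$ ranges over measurable estimators, and $\mathcal S=0$ if
$\mathcal P$ is empty.

\begin{theorem}[finite-fibre risk law of Rasooli and Narimani]
\label{thm:main}
Uniformly over all allocations of nonnegative integer counts,
\[
\mathcal R(\bn)\asymp(1+n)^{-1}+\mathcal S(\bn).
\]
\end{theorem}

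\subsection{Proof mechanism}

We describe the upper bound here; Appendix~\ref{app:proof} proves both
bounds in full. Define
\[
d=\min\{d_{\beta\gamma}:(\beta,\gamma)\in\mathcal P,\ w_{\beta\gamma}>0\}>0,
\]
with $d=\infty$ if there is no such pair. Then, for all
$\beta,\gamma\in I$,
\begin{equation}\label{eq:loop}
C(\beta)=C(\gamma)\ \text{ and }\ |\beta-\gamma|<2d
\quad\Longrightarrow\quad q(\beta)=q(\gamma).
\end{equation}
If $d<\infty$, a pair attaining the minimum has a fixed positive weight,
and no pair of positive weight has a larger tail. Hence
\begin{equation}\label{eq:profile}
\mathcal S(\bn)\asymp
\sup_{r\in J}\chi(r)^2\,\Phi\bigl(-d\sqrt{H_{\bn}(r)}\bigr).
\end{equation}

Regression on the amplitude data gives a pilot estimate $\tilde b$ of $b$.
We then choose $\hat b$ by fitting the curve over the window
$I\cap[\tilde b-d,\tilde b+d]$. If the pilot error is a little less than
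$d$, then $b$ competes in this fit, and $|\hat b-b|$ is a little less than
$2d$. By \eqref{eq:loop}, any crossing that confuses $\hat b$ with $b$
leaves $q$ unchanged, so the squared target error has order $1/n$. The
pilot error behaves like a normal variable of variance $1/H_{\bn}(r)$. The
chance that it reaches $d$ thus produces the tail in \eqref{eq:profile}.

\section{Scope and implications for fusion design}

The estimator has no tuning constants, and it needs only the number $d$
rather than a list of crossings. If $d=\infty$, it ignores the amplitudes
and fits the entire curve by least squares. As in \cite{RN}, the constants
in the comparison may deteriorate when crossing angles or nonzero gaps in
$q$ tend to zero.

The proof uses less smoothness than the theorem assumes. It applies
unchanged when the curve is $C^1$ and the functions $q$, $\chi$ and $a_j$,
$j\notin\mathcal L$, are Lipschitz. This covers the positive $C^1$
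amplitudes left outside the hypotheses in \cite[Appendix~S1.2]{RN}.

\section{Conclusion}

The finite-fibre risk law rests on one length. A pilot accurate to half
the shortest target-changing loop prevents every costly confusion, and the
two ends of that loop show that its failure probability is of an
unavoidable order in the risk.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Appendix: complete proof}

\section{A windowed curve fit and its target risk}
\label{app:proof}

\subsection*{A. Near-coincidences of the curve}

There is a constant $L$ with the following property. For all $b,c\in I$
there exist $\beta,\gamma\in I$, possibly equal, such that
\begin{equation}\label{eq:curve}
C(\beta)=C(\gamma),\qquad |b-\beta|+|c-\gamma|\le L\,\|C(b)-C(c)\|.
\end{equation}
Since $I^2$ is compact, it suffices to find a constant that works near
each point $(b_0,c_0)\in I^2$. If $C(b_0)\ne C(c_0)$, then
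$\|C(b)-C(c)\|$ is bounded away from zero nearby, and $\beta=\gamma=b$
works. If $b_0=c_0$, the same choice works, because
$C(b)-C(c)=(b-c)\{C'(b_0)+o(1)\}$ and $C'(b_0)\ne0$. In the remaining
case,
\[
C(b)-C(c)=(b-b_0)C'(b_0)-(c-c_0)C'(c_0)+o(|b-b_0|+|c-c_0|).
\]
The two tangents are linearly independent, so $(\beta,\gamma)=(b_0,c_0)$
works.

\subsection*{B. Two-point lower bounds}

Take two parameters whose targets $t,t'$ differ by $2g$ and whose mean
vectors, stacked over all observations, are at distance $2\Delta$. Their
densities satisfy $\int\min(p,p')=2\Phi(-\Delta)$, and every estimate
satisfies $(\hat t-t)^2+(\hat t-t')^2\ge2g^2$. Averaging the two risks
gives
\[
\mathcal R(\bn)\ge2g^2\Phi(-\Delta).
\]
First fix $(r,b)$ and use the targets $\pm T_*(1+n)^{-1/2}$. Then
$\Delta\le T_*$, so $\mathcal R(\bn)\gtrsim(1+n)^{-1}$.

Next fix $r\in J$ and $(\beta,\gamma)\in\mathcal P$, and put
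$\tau=\frac12\{q(\beta)-q(\gamma)\}\chi(r)$. The parameters
$(r,\beta,\tau)$ and $(r,\gamma,-\tau)$ are admissible by \eqref{eq:box},
and their means differ only in the amplitude coordinates. Here
$g^2=w_{\beta\gamma}\chi(r)^2$ and
$\Delta=d_{\beta\gamma}\sqrt{H_{\bn}(r)}$. Thus
$\mathcal R(\bn)\ge2\mathcal S(\bn)$, and the lower bound follows.

\subsection*{C. The estimator}

The estimate zero has risk at most $T_*^2$, which proves the upper bound
for bounded $n$. We may therefore assume that $n$ exceeds a constant
depending only on the fixed maps and domains.

Put $N=\sum_{j\in\mathcal L}n_j\ge n$ and
$v(r)=(\sqrt{n_j}\,a_j(r))_{j:\,n_j>0}$. Write $v=v(r)$ at the true
radius, so that $\|v\|^2=H_{\bn}(r)$. Average the radius coordinates over
all sources that report them. Average the other coordinates within each
source, and multiply the $j$th amplitude average by $\sqrt{n_j}$. This
gives
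\[
\bar R=r+\frac{\xi_R}{\sqrt N},\qquad
\bar X=t-q(b)\chi(r)+\frac{\xi_X}{\sqrt n},\qquad
\bar C=C(b)+\frac{\xi_C}{\sqrt n},\qquad
Y=bv+\xi_Y,
\]
where $\xi=(\xi_R,\xi_X,\xi_C,\xi_Y)$ is standard Gaussian of dimension at
most $D+s+3$.

Let $\clip$ denote projection onto an interval. Set
$\hat r=\clip_J\bar R$ and $\hat v=v(\hat r)$, and define
\begin{equation}\label{eq:estimator}
\tilde b=\clip_I\frac{\hat v\cdot Y}{\|\hat v\|^2},\qquad
\hat b=\operatorname*{arg\,min}_{c\in I,\ |c-\tilde b|\le d}
\|\bar C-C(c)\|,\qquad
\hat t=\bar X+q(\hat b)\chi(\hat r).
\end{equation}
If $\hat v=0$, take $\tilde b=\min I$. For $\hat b$, take the least
minimizer. The ends of the window vary continuously with $\tilde b$, so
limits of minimizers are minimizers. Thus $\hat b$ is lower semicontinuous
in $(\bar C,\tilde b)$, and $\hat t$ is measurable. If $a_0\equiv0$, the
estimator does not use the primary amplitude coordinate, so that
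coordinate need not be observed.

\subsection*{D. Target loss inside the window}

Let $\varepsilon=\|\bar C-C(b)\|\le\|\xi\|/\sqrt n$, and define the
failure event
\[
\mathcal E=\{|\tilde b-b|\ge d-2L\varepsilon\}.
\]
Outside $\mathcal E$, the true $b$ lies in the window, so
$\|\bar C-C(\hat b)\|\le\varepsilon$ and
$\|C(b)-C(\hat b)\|\le2\varepsilon$. By \eqref{eq:curve}, there are
$\beta,\gamma$ with $C(\beta)=C(\gamma)$ and
$|b-\beta|+|\hat b-\gamma|\le2L\varepsilon$. They satisfy
\[
|\beta-\gamma|\le2L\varepsilon+|b-\tilde b|+|\tilde b-\hat b|<2d.
\]
Hence $q(\beta)=q(\gamma)$ by \eqref{eq:loop}. Since $q$ is Lipschitz,
$|q(\hat b)-q(b)|\lesssim\varepsilon$ outside $\mathcal E$. On
$\mathcal E$, we use only that $q$ is bounded. Now
\[
\hat t-t=\frac{\xi_X}{\sqrt n}+q(\hat b)\{\chi(\hat r)-\chi(r)\}
+\chi(r)\{q(\hat b)-q(b)\},
\]
where $\chi$ is Lipschitz and $|\hat r-r|\le|\xi_R|/\sqrt N$. It follows
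that $|\hat t-t|\lesssim\|\xi\|/\sqrt n+|\chi(r)|\mathbf 1_{\mathcal E}$,
and so
\begin{equation}\label{eq:risk}
\mathbb E(\hat t-t)^2\lesssim n^{-1}+\chi(r)^2\Pr(\mathcal E).
\end{equation}
If $d=\infty$, then $\mathcal E$ is empty and the proof is complete.

\subsection*{E. Probability of missing the window}

Let $d<\infty$ and $x=d\|v\|=d\sqrt{H_{\bn}(r)}$. By \eqref{eq:profile}
and \eqref{eq:risk}, it remains to show that
\begin{equation}\label{eq:goal}
\Pr(\mathcal E)\lesssim n^{-1}+\Phi(-x).
\end{equation}
Put $\lambda=n^{1/12}$ and $\mathcal G=\{\|\xi\|\le\lambda\}$. Markov's
inequality gives
$\Pr(\mathcal G^c)\le\mathbb E\|\xi\|^{12}/n\lesssim n^{-1}$. With
$h=N^{-1/4}\le\lambda^{-3}$, we have on $\mathcal G$
\[
\varepsilon\le\lambda^{-2},\qquad
|\hat r-r|\le\lambda h^2\le\lambda^{-2}h.
\]

\emph{The weights.} For $j\in\mathcal L$ and large $n$, Taylor's formula
gives $0\le a_j(r\pm h)=a_j(r)\pm ha_j'(r)+O(h^2)$. Thus
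$h|a_j'(r)|\lesssim a_j(r)+h^2$, and a second expansion gives
\[
|a_j(\hat r)-a_j(r)|\lesssim\lambda^{-2}\{a_j(r)+h^2\}
\quad\text{on }\mathcal G.
\]
For $j\notin\mathcal L$, the same bound holds without the term $h^2$,
since $a_j$ is Lipschitz and bounded away from zero. Multiply by
$\sqrt{n_j}$, and use $\sqrt{n_j}\,h^2\le1$ for $j\in\mathcal L$, to get
\begin{equation}\label{eq:weights}
\|\hat v-v\|\lesssim\lambda^{-2}(1+\|v\|)\quad\text{on }\mathcal G.
\end{equation}

\emph{The pilot.} Let $u=\hat v/\|\hat v\|$, or a fixed unit vector if
$\hat v=0$. Since $u$ is independent of $\xi_Y$, the variable
$Z=u\cdot\xi_Y$ is standard normal. Clipping to $I$ does not increase the
distance to $b$, so
\[
\|\hat v\|\,|\tilde b-b|\le|u\cdot(Y-b\hat v)|\le|Z|+|b|\,\|\hat v-v\|.
\]
This also holds when $\hat v=0$. As $b$ and $\tilde b$ are bounded, it
implies $\|v\|\,|\tilde b-b|\le|Z|+O(\|\hat v-v\|)$. On
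$\mathcal E\cap\mathcal G$, we conclude from \eqref{eq:weights} that
\begin{equation}\label{eq:pilot}
x\le\|v\|\,|\tilde b-b|+2L\varepsilon\|v\|\le|Z|+K\lambda^{-2}(1+x),
\end{equation}
where $K$ depends only on the fixed maps and domains.

\emph{The tail.} Take $n$ so large that $K\lambda^{-2}\le\frac12$. Since
$|Z|\le\lambda$ on $\mathcal G$, inequality \eqref{eq:pilot} forces
$1+x\le4\lambda$. Substituting this back shows that, on
$\mathcal E\cap\mathcal G$,
\[
x-\eta\le|Z|\le\lambda,\qquad\text{where }\eta=4K/\lambda.
\]
For $y\le\lambda$ we have
$\phi(y)=e^{y\eta+\eta^2/2}\phi(y+\eta)\le e^{4K+8K^2}\phi(y+\eta)$.
Therefore
\[
\Pr(\mathcal E\cap\mathcal G)
\le2\int_{\{y:\ x-\eta\le y\le\lambda\}}\phi(y)\,dy
\lesssim\int_{x-\eta}^\infty\phi(y+\eta)\,dy=\Phi(-x).
\]
This proves \eqref{eq:goal} and Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{9}

\bibitem{RN}
A.~Rasooli and M.~S. Narimani.
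Global minimax risk and acquisition laws for heterogeneous information
fusion. arXiv:2609.06637, 2026.

\bibitem{Glaeser}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.

\bibitem{SWY}
C.~G. Small, J.~Wang and Z.~Yang.
Eliminating multiple root problems in estimation (with discussion).
\emph{Statistical Science}, 15(4):313--341, 2000.

\bibitem{WQ}
L.~Wei and W.~Qi.
Closed-form, robust and accurate multi-frequency phase unwrapping:
frequency design and algorithm. arXiv:1604.08845, 2016.

\bibitem{Merhav}
N.~Merhav.
Tradeoffs between weak-noise estimation performance and outage exponents
in nonlinear modulation.
\emph{IEEE Transactions on Information Theory}, 65, 2019.

\bibitem{CaiLow}
T.~T. Cai and M.~G. Low.
Minimax estimation of linear functionals over nonconvex parameter spaces.
\emph{The Annals of Statistics}, 32(2):552--576, 2004.

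\bibitem{JN}
A.~Juditsky and A.~Nemirovski.
Near-optimal recovery of linear and $N$-convex functions on unions of
convex sets.
\emph{Information and Inference}, 9(2):423--453, 2020.

\end{thebibliography}
\end{document}
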